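# The Curse of Horizon in Proximal Reinforcement Learning: Sharp Sample Complexity under Hidden-State Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal reinforcement learning evaluates a policy from confounded logs of a partially observed Markov decision process by multiplying one action bridge function per time step. The resulting variance can grow like $\rho^H$, where $H$ is the horizon and $\rho$ is the per-step second moment. With observed states, such growth is avoidable once the logged states cover those of the target policy. We ask whether covering the *hidden* states has the same effect, and determine the minimax sample complexity when the bridge functions are bounded uniformly in $H$. The answer depends on the choice of proxy. When the action-side proxy is the previous observation, accuracy $\epsilon$ requires order $\rho^H/\epsilon^2$ trajectories, even with eight hidden states. When it is a second view of the current state, the complexity at fixed accuracy is $\rho^{H/2}$ up to polynomial factors. It falls to $\exp(\Theta(H^{2/3}))$ if coverage holds in both directions. Both gains disappear at accuracy of order $H^{-1/2}$. A single estimator attains all three rates.

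## 1 Introduction

Off-policy evaluation (OPE) asks for the expected total reward of a target policy, using trajectories logged under a different policy. Its best-known obstacle is the curse of horizon: a weight that corrects for $H$ actions is a product of $H$ factors, and its variance grows exponentially. In a Markov decision process (MDP) the remedy is well understood. If the logged distribution of the state covers the target distribution at each time, the product can be replaced by a single density ratio, and polynomially many trajectories suffice (Liu et al., 2018; Kallus and Uehara, 2020).

Suppose, for example, that a clinic wants to evaluate a dosing rule from records of monthly visits, at which physicians acted on aspects of health that went unrecorded. The proximal reinforcement learning (PRL) framework of Bennett and Kallus (2024) treats this as a confounded partially observed MDP (POMDP) and corrects each action using a proxy for the hidden state. The analyst may take this proxy to be the previous visit's measurements, or a second, independent measurement at the current visit. Either way, the estimator multiplies one factor per visit. This raises two questions. Does coverage of the hidden states remove the exponential cost? And does it matter which proxy is used?

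We answer both under the boundedness conditions of PRL, imposed uniformly in the horizon. Up to factors polynomial in $H$ and $\log(1/\epsilon)$, the number of trajectories needed for accuracy $\epsilon$ is $\rho^{\min\{H,\,E\}}/\epsilon^2$, where $E$ is given in Table 1.

| Action-side proxy | Logs cover the target | Coverage in both directions |
|---|---|---|
| Previous observation | $H$ | $H$ |
| Second view | $H/2+\Theta(\epsilon^{-2})$ | $\Theta((H/\epsilon)^{2/3})$ |

*Table 1: The exponent $E$ of the minimax sample complexity. Every entry is both an upper and a lower bound.*

First, the exponential cost of PRL cannot be improved for the previous-observation proxy, not even in its base. Second, with two views it can be improved substantially, but never to a polynomial. The lower bounds in the second row hold for fully randomized logs, while the upper bounds allow confounding. Finally, the improvements need no completeness or rank condition, and no assumption that the past predicts the hidden state. They come from averaging the error of a candidate bridge function over consecutive time steps.

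## 2 Related Work

Identification in confounded POMDPs was first obtained under rank conditions (Tennenholtz et al., 2020; Nair and Jiang, 2021). Building on Miao et al. (2018) and Kallus et al. (2021), Bennett and Kallus (2024) replaced these with the existence of bridge functions, and proved asymptotic normality and efficiency for fixed $H$. Their model and two of their reductions are our starting point.

Later work obtains polynomial dependence on the horizon by assuming more. Shi et al. (2022) assume completeness, or a weight bridge that represents the hidden-state density ratio through past observations. Miao et al. (2022) bound measures of ill-posedness, and Kuang et al. (2025) impose rank and coverage conditions. For unconfounded POMDPs, the bound of Uehara et al. (2023) multiplies hidden-state coverage by a measure of how informative histories are. Zhang and Jiang (2024, 2025) work with coverage of belief states instead. To our knowledge, the sample complexity without such a condition was not known, with or without confounding.

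The closest lower bounds are those of Jajoo (2026) and Luo et al. (2026). They prove exponential hardness under belief coverage by giving the logging policy memory. Our logging policies have no memory, and our values have bounded one-step bridge functions. Like those authors, we use the standard device of making informative trajectories survive a long run of unlikely actions. One of our constructions also cancels a signal using logged states that the target never visits, an idea related to Foster et al. (2022).

Finally, our estimator belongs to the family of minimax residual methods (Uehara et al., 2020; Shi et al., 2022). Its weights cover only part of the history, as in Hu and Wager (2023), who assume mixing where we do not. Our use of the entropy chain rule over a window is related to the short-memory prediction argument of Sharan et al. (2018).

## 3 Problem Setting

At each time $t=1,\dots,H$, a hidden state $S_t$ in a standard Borel space emits an observation $O_t$. The logging policy draws an action $A_t\sim\pi_b^{(t)}(\cdot\mid S_t)$ from a finite set $\mathcal A$. A reward $R_t\in[-1,1]$ and the next state are then drawn given $(S_t,A_t)$. Each draw is independent of all earlier variables given its stated arguments. Spaces and kernels may depend on $t$, and there may be a prior observation $O_0$. We observe $n$ independent trajectories with the states removed.

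We consider two choices of action-side proxy $Z_t$ and outcome-side proxy $W_t$, both from Section 4.3 of Bennett and Kallus (2024).

- **Previous observation:** $Z_t=O_{t-1}$ and $W_t=O_t$.
- **Two views:** $O_t=(Z_t,W_t)$, where $Z_t$ and $W_t$ are independent given $S_t$.

The known target policy plays $E_t=\pi_e^{(t)}(W_t)$. Write $\mathcal P_b,\mathcal P_e$ for the trajectory laws under the two policies and $\mathbb E_b,\mathbb E_e$ for their expectations. The goal is to estimate $v=\mathbb E_e\sum_tR_t$. Let $\mathbb E_t^*$ denote expectation when the first $t-1$ actions follow $\pi_e$ and the rest follow $\pi_b$.

For a tuple of functions $f=(f^{(1)},\dots,f^{(H)})$, define
$$
V_t^f=\sum_a f^{(t)}(W_t,a),\qquad
\Delta_t(f)=\mathbb 1\{A_t=E_t\}\,(R_t+V^f_{t+1})-f^{(t)}(W_t,A_t),
$$
with $V_{H+1}^f=0$. For a tuple $q$ and $r\le t\le H$, define the weights
$$
\eta_{r,t}(q)=\prod_{j=r}^{t-1}\mathbb 1\{A_j=E_j\}\,q^{(j)}(Z_j,A_j),\qquad
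w_{r,t}(q)=\eta_{r,t}(q)\,q^{(t)}(Z_t,A_t).
$$

**Assumption 1 (Bounded bridge functions).** There are tuples $q$ and $h$, with $|q^{(t)}|\le B$ and $|h^{(t)}|\le C$, such that for all $t$ and $a$,
$$
\mathbb E_t^*[q^{(t)}(Z_t,a)\mid S_t=s]=1/\pi_b^{(t)}(a\mid s),\tag{1}
$$
$$
\mathbb E[\Delta_t(h)\mid S_t=s,A_t=a]=0.\tag{2}
$$
Moreover, $\mathbb E_b[\eta_{r,t}(q)^2]\le\rho^{t-r}$ for all $r\le t\le H$. Here $B,C\ge1$ and $\rho\ge2$.

Equation (2) does not depend on how earlier actions were chosen, and we require it for every state. The same applies to (1) with two views. With the previous observation, (1) is required almost surely under the target law of $S_t$.

These are the action and outcome bridge functions used by the PRL estimator. Its pseudo-outcomes contain further correction terms, which have conditional mean zero by (2). The moment condition only names the growth rate of the weights, since it always holds with $\rho=\max\{2,B^2\}$.

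**Assumption 2 (Hidden-state coverage).** Let $d_t^b$ and $d_t^e$ be the laws of $S_t$ under $\mathcal P_b$ and $\mathcal P_e$. Coverage is *one-sided* if $d_t^e\le Md_t^b$ for all $t$. It is *two-sided* if also $d_t^b\le Md_t^e$ for all $t$.

For each choice of proxies and coverage, consider all models satisfying these assumptions with at most $k$ actions and $N$ observation symbols. Let $n^*(\epsilon,H)$ be the least $n$ for which some estimator has $\mathbb E|\hat v-v|\le\epsilon$ throughout the class. The letters $c$ and $K$ denote positive constants that depend only on $k,N,B,C,M,\rho$ and may change from line to line.

## 4 Sample Complexity Theory

Our main result makes Table 1 precise.

**Theorem 1.** Fix $\rho\ge2$, $B\ge\max\{\rho,13\}$, $C\ge2$, $M\ge4$, $N\ge4$ and $k\ge2$. Let $H\ge2$ and $0<\epsilon\le1/256$, and put $P=K(H+\log(1/\epsilon))^4$.

(a) With the previous observation as proxy, under either kind of coverage,
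$$
c\,\rho^H\le\epsilon^2n^*\le P\rho^H.
$$

(b) With two views and one-sided coverage,
$$
c\,\rho^{\min\{H,\;H/2+c/\epsilon^2\}}\le\epsilon^2n^*\le P\rho^{\min\{H,\;H/2+K/\epsilon^2\}}.
$$

(c) With two views and two-sided coverage,
$$
c\,\rho^{\min\{H,\;c(H/\epsilon)^{2/3}\}}\le\epsilon^2n^*\le P\rho^{\min\{H,\;K(H/\epsilon)^{2/3}\}}.
$$

Each lower bound holds for a known pair of models and a constant target policy. In (b) and (c), the logging policy of the pair ignores the state.

Bennett and Kallus (2024, Section 5.1) suggest that uniformly bounded bridge functions would give a variance of order $H^2$. Theorem 1 shows that no estimator has a uniform guarantee of any polynomial order, even with coverage. For $\epsilon\le c/\sqrt H$, all three parts give $\rho^H/\epsilon^2$. The difference between the proxies therefore does not appear in worst-case asymptotics with $H$ fixed.

We describe the lower bounds here and prove them in Appendices A and B.

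### 4.1 The Previous Observation and Its Limitations

The relation between $O_{t-1}$ and $S_t$ depends on how earlier actions were chosen. Equation (1) guarantees that $q^{(t)}$ corrects the confounding after a history generated by the target policy. It says nothing about a typical logged history.

Our construction exploits this gap with a hidden bit whose law is preserved by the target action and reset by the other action. The bit has no effect on the value, but it controls the confounding at the last step. After any reset, that confounding exactly cancels the difference between the two models. Only a fraction $\rho^{2-H}$ of the trajectories is informative.

### 4.2 Two Views of the Current State

With two views, $q^{(t)}$ is valid after any history, so the difficulty must lie in the outcome bridge. Our construction has two sensors. One measures the current value with fresh noise, and the other replays a tape stored in the hidden state. The two models disagree about which sensor is which.

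A bounded change of measure can shift the average of $m$ tape entries by order $m^{-1/2}$. We choose it so that the two models have exactly the same sensor law, although their values differ by this order. They can be distinguished only by trajectories that follow the target through a whole block of length $m$. Repeating the block $H/m$ times gives a value gap of order $Hm^{-3/2}$, which is the source of the exponent $2/3$.

For part (b), we place a single block in the middle of the horizon. Logged trajectories that deviated before the block are mixed with states that the target never visits. These states cancel the signal until time $H$.

The existence assumption of Bennett and Kallus also asks for an outcome bridge for every outcome variable, with no uniform bound. Our examples can be made to satisfy it. Append to $W_t$ a symbol that equals $S_t$ with probability $p>0$ and is otherwise blank. Every bounded function of the state then has a bridge, while $q$ and $h$ remain valid. The law of the data moves by at most $nHp$ in total variation, so for small $p$ the lower bounds persist with this larger observation space.

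## 5 Policy Value Estimators

We now give an estimator that attains the upper bounds. In this section the observation space may be arbitrary.

Let $\mathcal Q$ and $\mathcal H$ be finite sets of tuples, bounded by $B$ and $C$ respectively. Suppose they contain elements $q^\circ$ and $h^\circ$ within uniform distance $\zeta=H^{-1}B^{-H}n^{-1/2}$ of $q$ and $h$. Put
$$
d=H+\log(|\mathcal Q||\mathcal H|),\qquad \delta_n=\sqrt{d/n}.
$$
With finitely many observations, grids give $d\le KH(H+\log n)$.

Define $D_t^{f,f'}=(V_t^f-V_t^{f'})/(2|\mathcal A|C)\in[-1,1]$. A *critic at time $t$* is a variable
$$
G=w_{r,t}(q')\prod_{u\in I}D_u^{f,f'},\qquad
r\le t,\quad I\subseteq\{r,\dots,t-1\},\quad q'\in\mathcal Q,\quad f,f'\in\mathcal H.
$$
Writing $\mathbb E_n$ for the sample average and taking $0/0=0$, let
$$
J(f)=\max_t\ \max_{G\text{ at time }t}\frac{|\mathbb E_n[G\Delta_t(f)]|}{(\mathbb E_nG^2)^{1/2}},\qquad
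\hat h\in\operatorname*{argmin}_{f\in\mathcal H}J(f),\qquad
\hat v=\mathbb E_nV_1^{\hat h}.
$$
The estimator does not need to know $\rho$, $M$, or which kind of coverage holds.

**Theorem 2.** Let Assumption 1 hold. The following bounds hold with $K$ independent of the observation space.

(a) With either choice of proxies, $\mathbb E|\hat v-v|\le K\rho^{H/2}\delta_n$.

(b) With two views and one-sided coverage, for every integer $1\le\ell\le H$,
$$
\mathbb E|\hat v-v|\le K\Big(\ell^{-1/2}+\big(H\rho^{(H+\ell)/4}\delta_n\big)^{1/2}\Big).
$$

(c) With two views and two-sided coverage, for every integer $1\le m\le H$,
$$
\mathbb E|\hat v-v|\le K\big(Hm^{-3/2}+H^2(e^3\rho)^m\delta_n\big).
$$

The proof, in Appendix C, studies the normalized error $D_t=D_t^{\hat h,h}$. For (b), weights that start at time 1 show that $\mathbb E_eD_t$ is nearly constant until slightly past the middle of the horizon. Weights that start slightly before the middle and run to the end show that the $D_t$ are nearly orthogonal there. On the $\ell$ steps where both facts hold, the average of the $D_t$ is of order $\ell^{-1/2}$. Coverage transfers this bound to the target law.

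For (c), we pass a bound backward through many short blocks. Transferring a second moment would lose a constant factor at each block, so we transfer a log moment generating function, for which the loss is additive. The following inequality makes this possible.

**Lemma 1.** Let $X_1,\dots,X_m$ be finitely valued random variables in $[-1,1]$. Let $Y_j=\mathbb E[X_j\mid X_1,\dots,X_{j-1}]$ and $\omega_j=2j/(m(m+1))$. For every real $\lambda$,
$$
\log\mathbb E\exp\Big(\lambda\sum_j\omega_jX_j\Big)\le\sum_j\omega_j\log\mathbb Ee^{\lambda Y_j}+\frac{2\lambda^2}{m}.
$$

The same $\lambda$ appears on both sides, however the innovations $X_j-Y_j$ are correlated with later predictions. This allows the inequality to be iterated.

## 6 Conclusion

We determined how far the horizon dependence of PRL can be improved under hidden-state coverage. With the previous observation as proxy it cannot be improved. With a second view, one-sided coverage halves the exponent at fixed accuracy, and two-sided coverage reduces it to order $H^{2/3}$. A polynomial guarantee needs further assumptions in every case.

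Several questions remain. We have not matched the polynomial factors or the constants multiplying $\epsilon^{-2}$ and $(H/\epsilon)^{2/3}$. Our estimator is an exhaustive search, and we make no claim of computational efficiency. Finally, the upper bounds concern target policies without memory, whereas the two-view reduction also identifies policies with memory.

## A Lower Bound for the Previous Observation

We begin with conventions shared by all three lower bounds. Each uses two models, indexed by $\theta=\pm1$, with values $2\theta\epsilon$. Let $\kappa$ be the Kullback–Leibler (KL) divergence between their laws for one logged trajectory. The two risks of any estimator sum to at least $4\epsilon(1-\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance between the laws of the data. Accuracy $\epsilon$ forces $\mathrm{TV}\ge1/2$, so Pinsker's inequality gives
$$
n^*\ge 1/(2\kappa).\tag{3}
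$$

The actions are $0$ and $1$, the target always plays $1$, and $O_0$ is empty. We set $h^{(t)}(\cdot,0)=0$, and rewards are zero unless specified. A *sign* is a $\pm1$-valued random variable.

At a *randomized* step, the logging policy plays $1$ with probability $1/\rho$ in every state. There, (1) holds with $q^{(t)}(\cdot,1)=\rho$ and $q^{(t)}(\cdot,0)=\rho/(\rho-1)$. All steps before $H$ will be randomized, so $\mathbb E_b[\eta_{r,t}(q)^2]=\rho^{t-r}$.

**Proof of the lower bound in Theorem 1(a).** Put $\beta=256\epsilon\le1$.

*The models.* For $t\le H-1$, the state is a pair of signs $(u,u')$, and $O_t=u$. Initially the two signs are independent with mean $1/2$. For $t\le H-2$, action $1$ keeps the state and action $0$ redraws it uniformly.

Whatever the action at time $H-1$, the last state is a triple of signs $(x,y,z)$. The sign $z$ is fair and independent of everything else, and
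$$
\Pr(x,y\mid u,u')=\frac14\Big[1+\frac{ux}4+\frac{\beta uy}{32}+\beta xy\Big(\frac{u'(2+u)}8-\frac u{16}\Big)\Big].\tag{4}
$$
This is a probability distribution because $1/4+1/32+7/16<1$.

At time $H$, the logging policy plays $1$ with probability $1/2+x/4$. The observation is $(j,o)$, where $j$ is uniform on $\{1,2\}$. The sign $o$ has mean $(y+z)/2$ if $j=1$ and mean $-\theta z$ if $j=2$. Action $1$ pays a sign with mean $\theta(y-z)/2$.

*Outcome bridges.* Take
$$
h^{(H)}((1,o),1)=2\theta o,\qquad h^{(H)}((2,o),1)=2o,\qquad h^{(t)}(u,1)=\theta\beta u/64\quad(t<H).
$$
Given the last state, $V_H^h$ has mean $\theta(y+z)/2-\theta z$, which is the mean reward. By (4), $\mathbb E[y\mid u,u']=\beta u/32$, so (2) also holds at all earlier times. The value is $\theta\beta/128=2\theta\epsilon$.

*Action bridges.* Under the target, $u'$ is independent of $u$ and has mean $1/2$. Averaging (4) gives
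$$
\Pr(x,y\mid u)=\tfrac14(1+ux/4)(1+\beta xy/8).\tag{5}
$$
Thus $u$ is independent of $(y,z)$ given $x$, and $\mathbb E_H^*[u\mid S_H]=(1/2+x/4)/(1+x/8)$. This equals $2/3$ for $x=1$ and $2/7$ for $x=-1$. Hence (1) holds with $q^{(H)}(u,1)=6-7u$ and $q^{(H)}(u,0)=7u-2/3$, both bounded by $13$.

*Coverage.* Before time $H$, the target law gives each state probability between $1/16$ and $9/16$. The logging law is a mixture of this law and the uniform law. Two-sided coverage therefore holds with $M=4$. It is preserved at time $H$ because both policies use the kernel (4).

*Divergence.* The law of the data before time $H$, together with $A_H$ and $j$, does not depend on $\theta$. Condition on these variables. If $A_H=0$, the law of $o$ does not depend on $\theta$ either, because $z$ is fair. If $A_H=1$, let $b$ be half the conditional mean of $y$. Then
$$
(\mathbb Eo,\ \mathbb ER_H,\ \mathbb E[oR_H])=
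\begin{cases}(b,\ \theta b,\ 0),&j=1,\\(0,\ \theta b,\ 1/2),&j=2,\end{cases}
$$
and these moments determine the law of $(o,R_H)$.

Suppose one of $A_1,\dots,A_{H-2}$ is $0$. Then $u'$ is fair and independent of the observed past, and (4) gives
$$
\mathbb E[(1/2+x/4)\,y\mid u]=\frac{\beta u}{64}-\frac{\beta u}{64}=0.
$$
So $b=0$ and the two models agree.

Otherwise (5) applies and $|b|\le\beta/16$. Each of the four probabilities of $(o,R_H)$ is then at least $7/64$, and it changes by at most $\beta/32$ with $\theta$. The conditional $\chi^2$ divergence is at most $\beta^2/28$. Therefore $\kappa\le\rho^{2-H}\beta^2/28$, and (3) completes the proof. ∎

## B Lower Bounds for Two Views

In this appendix $Z_t$ is constant, every step is randomized, and $W_t$ is a pair of signs. The *live* coordinate of $W_t$ is the first if $\theta=1$ and the second if $\theta=-1$.

### B.1 A Block with Two Sensors

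Fix $m\ge1$. Let $\nu_0$ be the law of $\Xi=(\xi,z_1,\dots,z_m)$, where $\xi\sim\mathcal N(0,1/m)$ and, given $\xi$, the $z_j$ are independent $\mathcal N(\xi,1)$. With $\bar z$ their average and $0<\beta\le1/2$, put
$$
\phi(\Xi)=\sin\!\big(\sqrt m\,(\xi-2\bar z/3)\big),\qquad
\frac{d\nu_{\pm1}}{d\nu_0}=1\pm\beta\phi,\qquad
\mu(\xi)=e^{-1/2}\sin\xi.
$$
By symmetry $\phi$ has mean zero under $\nu_0$, so $\nu_{\pm1}$ are probability laws.

In state $\Xi$, step $j$ of the block emits two independent signs. The live one has mean $\mu(\xi)$, and the other has mean $\sin z_j$. Let $W$ collect all $m$ emissions from a fixed $\Xi$, and let $R$ be a further conditionally independent sign with mean $\mu(\xi)$.

**Lemma 2.** For every $0<\gamma\le1/(22\sqrt m)$, there is a choice of $\beta$ with the following properties.

1. If $\Xi\sim\nu_0$, the law of $(\xi,W,R)$ does not depend on $\theta$.
2. If $\Xi\sim\nu_\theta$, the law of $W$ does not depend on $\theta$.
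3. The mean of $\mu(\xi)$ under $\nu_{\pm1}$ is $\pm\gamma$.
4. If $\Xi\sim\nu_\theta$, the KL divergence between the two laws of $(W,R)$ is at most $K\gamma^2$.

*Proof.* A $\mathcal N(\xi,1)$ variable has mean sine $\mu(\xi)$. So under $\nu_0$, all the signs are independent with mean $\mu(\xi)$ given $\xi$. This proves item 1.

For item 2, generate the live sign at step $j$ by drawing a fresh $z_j'\sim\mathcal N(\xi,1)$ and then a sign with mean $\sin z_j'$. Let $(x,y)=(z',z)$ if $\theta=1$, and $(x,y)=(z,z')$ if $\theta=-1$. In both models, $W$ is obtained from $(x,y)$ by the same kernel.

Under $\nu_0$, the law of $(\xi,x,y)$ does not depend on $\theta$, and $\xi\mid x,y\sim\mathcal N((\bar x+\bar y)/3,\,1/(3m))$. Passing to $\nu_\theta$ multiplies the density of $(x,y)$ by $1+\beta\,\mathbb E_{\nu_0}[\theta\phi\mid x,y]$. The variable $\theta\phi$ equals $\sin(\sqrt m(\xi-2\bar y/3))$ in one model and $\sin(\sqrt m(2\bar x/3-\xi))$ in the other. Both have conditional mean
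$$
e^{-1/6}\sin\!\big(\sqrt m\,(\bar x-\bar y)/3\big),
$$
which proves item 2.

For item 3, write $\sqrt m\,\xi=U$ and $\sqrt m\,\bar z=U+U'$, with $U,U'$ independent standard normal under $\nu_0$. Then $\mu(\xi)$ has mean zero under $\nu_0$, and
$$
\mathbb E_{\nu_0}[\phi\mu]=e^{-1/2-2/9}\,\mathbb E\Big[\sin\frac U3\,\sin\frac U{\sqrt m}\Big]
=e^{-7/9-1/(2m)}\sinh\frac1{3\sqrt m}\ge\frac1{11\sqrt m}.
$$
Choose $\beta=\gamma/\mathbb E_{\nu_0}[\phi\mu]$. Then $\beta\le11\gamma\sqrt m\le1/2$.

For item 4, take as reference measure the law of $W$ under $\nu_0$ times counting measure on $r=\pm1$. The density of $(W,R)$ is
$$
p_\theta(w,r)=\tfrac12\,\mathbb E_{\nu_0}[(1+\theta\beta\phi)(1+r\mu)\mid W=w]\ge\tfrac14(1-e^{-1/2})>\tfrac1{11}.
$$
By items 1 and 2, only the term containing $\phi\mu$ depends on $\theta$. Since $|\phi\mu|\le|\xi|$, we get $|p_1-p_{-1}|\le\beta\,\mathbb E_{\nu_0}[\,|\xi|\mid W=w]$. The $\chi^2$ divergence is therefore at most $22\beta^2/m\le K\gamma^2$. ∎

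A *block* consists of $m$ steps with these emissions. Within it, action $1$ keeps $\Xi$ and action $0$ redraws $\Xi$ from $\nu_0$. Its last step pays a sign with mean $\mu(\xi)$ under either action.

Given the actions, the redraws split a block into independent segments. If the block starts from $\nu_0$, its observed law does not depend on $\theta$, by item 1. If it starts from $\nu_\theta$ and one of its first $m-1$ actions is $0$, the same holds: item 2 applies to the first segment, which contains no reward, and item 1 to the others. By item 4, a logged block started from $\nu_\theta$ therefore has KL divergence at most
$$
K\gamma^2\rho^{1-m}.\tag{6}
$$

### B.2 Two-Sided Coverage

**Proof of the lower bound in Theorem 1(c).** Let
$$
m=\min\{H,\lfloor(H/(88\epsilon))^{2/3}\rfloor\},\qquad L=\lfloor H/m\rfloor,\qquad\gamma=2\epsilon/L.
$$
Since $L\ge H/(2m)$, we have $\gamma\le1/(22\sqrt m)$. Concatenate $L$ blocks, each started independently from $\nu_\theta$. Any remaining steps have a single state, fair emissions and $h^{(t)}=0$.

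In block $i$, let $h^{(t)}(W_t,1)$ be the live sign plus $(L-i)\theta\gamma$. This is bounded by $2$ and satisfies (2), by item 3 of Lemma 2. The value is $L\theta\gamma=2\theta\epsilon$.

Within a block, $d_t^e=\nu_\theta$ and $d_t^b$ is a mixture of $\nu_\theta$ and $\nu_0$. Their density ratio lies in $[1/2,3/2]$, so coverage is two-sided. The blocks are independent, so (6) gives $\kappa\le KL\gamma^2\rho^{-m}\le K\epsilon^2\rho^{-m}$. Now apply (3). ∎

### B.3 One-Sided Coverage

**Proof of the lower bound in Theorem 1(b).** Let
$$
\gamma=2\epsilon,\qquad m=\min\{H,\lfloor(44\epsilon)^{-2}\rfloor\},\qquad s=\lfloor(H-m)/2\rfloor.
$$

*The models.* For the first $s$ steps the state is a bit, initially $1$, and the emissions are fair signs. Action $1$ keeps the bit. Action $0$ redraws it to be $1$ with probability $1/3$.

After these $s$ updates, a bit equal to $1$ leads to $S_{s+1}\sim\nu_\theta$. A bit equal to $0$ leads with equal probability to $S_{s+1}\sim\nu_{-\theta}$ or to a special state $\star$. A state of the form $\Xi$ runs through one block and then moves to a null state. The null state is absorbing, emits fair signs and pays nothing.

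The state $\star$ emits independent signs with means $(3\gamma,-3\gamma)$ in both models. It persists under action $1$ and becomes null under action $0$. At time $H$ it pays a sign with mean $3\theta\gamma$.

*Bridges.* For $t>s$, let $h^{(t)}(W_t,1)$ be the live sign. Its mean is $\mu(\xi)$, $3\theta\gamma$ or $0$ in the three kinds of state, so (2) holds. For $t\le s$, let $h^{(t)}(\cdot,1)=\theta\gamma$. This also satisfies (2), because a bit equal to $0$ has value $\frac12(-\theta\gamma)+\frac12(3\theta\gamma)=\theta\gamma$, the same as a bit equal to $1$.

*Coverage.* For $t\le s$, the target's bit is $1$, which has logging probability at least $1/3$. During the block, $d_t^e=\nu_\theta$, and $d_t^b$ is at least $2/3$ times a mixture of $\nu_\theta$ and $\nu_0$. The density ratio is then at most $9/4$. Afterwards the target is in the null state, which has logging probability at least $2/3$. One-sided coverage thus holds with $M=3$.

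*Divergence.* With probability $\rho^{-s}$, the first $s$ actions are all $1$, and (6) applies. Otherwise $S_{s+1}$ is drawn from $\nu_\theta$, drawn from $\nu_{-\theta}$, or equal to $\star$, each with probability $1/3$. The first two cases combine to $\nu_0$, whose observed law does not depend on $\theta$. In the third, the models differ only in the last reward, and only if $\star$ survives until time $H$. By convexity of the KL divergence,
$$
\kappa\le K\gamma^2\big(\rho^{-(s+m-1)}+\rho^{-(H-s-1)}\big)\le K\epsilon^2\rho^{-(H+m)/2}.
$$
Now apply (3). ∎

## C Proofs of the Upper Bounds

Let $Q_r$ be the trajectory law obtained by following $\pi_b$ before time $r$ and $\pi_e$ from time $r$ onward, so $Q_1=\mathcal P_e$. Given $S_r$, the law of $(W_r,\dots,W_H)$ is the same under $Q_r$ and $\mathcal P_e$. Hence one-sided coverage gives
$$
\mathcal P_e\le MQ_r\quad\text{on }\sigma(W_r,\dots,W_H),\tag{7}
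$$
and two-sided coverage also gives $Q_r\le M\mathcal P_e$ there.

### C.1 Weighted Residuals

**Lemma 3.** We have $v=\mathbb E_bV_1^h$. With two views, for every bounded $f$, every $r\le t$, and every bounded function $g$ of $(W_r,\dots,W_{t-1})$,
$$
\mathbb E_b[w_{r,t}(q)\,g\,\Delta_t(f)]=2|\mathcal A|C\;\mathbb E_{Q_r}\big[g\,(D_{t+1}^{f,h}-D_t^{f,h})\big].
$$
With the previous observation as proxy, this identity holds for $r=1$ and $g=1$.

*Proof.* Define
$$
\Gamma_t^f(s)=\sum_a\mathbb E[\Delta_t(f)\mid S_t=s,A_t=a].
$$
This is the conditional mean of $R_t+V_{t+1}^f-V_t^f$ given $S_t=s$ when the target acts at time $t$. By (2), $\Gamma_t^h=0$, and summing over $t$ under $\mathcal P_e$ proves the first claim. Since $\Gamma_t^f=\Gamma_t^f-\Gamma_t^h$, the right side of the identity equals $\mathbb E_{Q_r}[g\,\Gamma_t^f(S_t)]$.

With two views, the $Z_j$ are independent given all other variables, and the law of each depends only on $S_j$. By (1), integrating them out replaces each $q^{(j)}(Z_j,A_j)$ with $1/\pi_b^{(j)}(A_j\mid S_j)$. Ordinary importance sampling then shows that the left side also equals $\mathbb E_{Q_r}[g\,\Gamma_t^f(S_t)]$.

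With the previous observation, we use the weighting step of Bennett and Kallus (2024, Appendix B). Let $Y$ be a bounded function of $(O_j,A_j,R_j)$ and later variables. Under $\mathbb E_j^*$, these variables are independent of $Z_j$ given $S_j$. So (1) gives
$$
\mathbb E_j^*[\mathbb 1\{A_j=E_j\}\,q^{(j)}(Z_j,A_j)\,Y]=\mathbb E_{j+1}^*[Y].
$$
Apply this for $j=1,\dots,t-1$ with $Y=w_{j+1,t}(q)\Delta_t(f)$. The left side becomes $\mathbb E_t^*[q^{(t)}(Z_t,A_t)\Delta_t(f)]$, which equals $\mathbb E_e\Gamma_t^f(S_t)$ by (1). ∎

Write $D_t=D_t^{\hat h,h}$ and $D_I=\prod_{u\in I}D_u$, with $D_t=0$ for $t>H$. Expectations under trajectory laws hold $\hat h$ fixed. Define the data-dependent quantities
$$
\alpha_{r,t}=\max_{I\subseteq\{r,\dots,t-1\}}\big|\mathbb E_b[w_{r,t}(q)\,D_I\,\Delta_t(\hat h)]\big|.
$$

**Lemma 4.** With either choice of proxies, $\mathbb E\alpha_{r,t}\le K\rho^{(t-r)/2}\delta_n$.

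*Proof.* All residuals are bounded by $\Lambda=1+(|\mathcal A|+1)C$. A critic at time $t$ is determined by $Z_t$, $A_t$ and the observed past. Given these, $\Delta_t(h)$ has mean zero, by (2). Conditioning on them in all $n$ trajectories, Hoeffding's inequality shows that each ratio in $J(h)$ exceeds $x$ with probability at most $2\exp(-nx^2/(2\Lambda^2))$.

There are at most $H^22^H|\mathcal Q||\mathcal H|^2$ ratios, so a union bound gives $\mathbb E[J(h)^2]\le K\delta_n^2$. Also $J(\hat h)\le J(h^\circ)\le J(h)+(|\mathcal A|+1)\zeta$. Hence $\mathbb E[J(\hat h)^2]\le K\delta_n^2$.

Write $w=w_{r,t}(q)$, so $\mathbb E_bw^2\le B^2\rho^{t-r}$. By the choice of $\zeta$, the critic $w_{r,t}(q^\circ)\prod_{u\in I}D_u^{\hat h,h^\circ}$ is uniformly within $2n^{-1/2}$ of $wD_I$. Therefore
$$
\max_I\big|\mathbb E_n[wD_I\Delta_t(\hat h)]\big|\le2\Lambda n^{-1/2}+J(\hat h)\big((\mathbb E_nw^2)^{1/2}+2n^{-1/2}\big).
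$$
By Cauchy–Schwarz, the right side has mean at most $K\rho^{(t-r)/2}\delta_n$.

Finally, consider the variables $w\,\Delta_t(f)\prod_{u\in I}D_u^{f,h}$ with $f\in\mathcal H$. There are at most $2^H|\mathcal H|$ of them, each bounded by $\Lambda|w|$. Symmetrization and the maximal inequality for finitely many Rademacher sums bound their expected largest deviation $|\mathbb E_n-\mathbb E_b|$ by $K(\mathbb E_bw^2)^{1/2}\delta_n$. ∎

The same maximal inequality applied to $V_1^f$, together with $v=\mathbb E_bV_1^h$, gives
$$
\mathbb E|\hat v-v|\le K\delta_n+K\,\mathbb E|\mathbb E_eD_1|.\tag{8}
$$
Let $\alpha(m)$ be the sum of $\alpha_{r,t}$ over all pairs with $0\le t-r<m$. By Lemma 4,
$$
\mathbb E\alpha(m)\le KH\rho^{m/2}\delta_n.\tag{9}
$$
With two views, Lemma 3 and telescoping give
$$
\big|\mathbb E_{Q_r}[D_I(D_{t'}-D_t)]\big|\le\alpha(m)
\quad\text{for }r\le t\le t'\le r+m,\ \ I\subseteq\{r,\dots,t-1\}.\tag{10}
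$$

### C.2 Proof of Lemma 1

Let $Q$ be the law of $(X_1,\dots,X_m)$, and let $\tilde Q$ have density proportional to $\exp(\lambda\sum_j\omega_jX_j)$ with respect to $Q$. Let $\kappa_j$ be the $\tilde Q$-mean of the KL divergence of $\tilde Q$ from $Q$ for the conditional law of $X_j$ given its predecessors. By the chain rule, the left side of the lemma equals
$$
\lambda\sum_j\omega_j\mathbb E_{\tilde Q}X_j-\sum_j\kappa_j.
$$
Pinsker's and Jensen's inequalities give $|\mathbb E_{\tilde Q}[X_j-Y_j]|\le\sqrt{2\kappa_j}$. Since $Y_j$ depends only on $X_1,\dots,X_{j-1}$, the Gibbs variational inequality gives
$$
\lambda\mathbb E_{\tilde Q}Y_j\le\log\mathbb E_Qe^{\lambda Y_j}+\sum_{i<j}\kappa_i.
$$
Let $a_j=\sum_{i\le j}\omega_i=j(j+1)/(m(m+1))$, so $a_m=1$. Collecting the coefficient of each $\kappa_j$, the left side exceeds $\sum_j\omega_j\log\mathbb E_Qe^{\lambda Y_j}$ by at most
$$
\sum_j\big(|\lambda|\omega_j\sqrt{2\kappa_j}-a_j\kappa_j\big)\le\lambda^2\sum_j\frac{\omega_j^2}{2a_j}\le\frac{2\lambda^2}m.\qquad∎
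$$

### C.3 Proof of Theorem 2

**Part (a).** Lemma 3 with $r=1$ and $g=1$, together with $D_{H+1}=0$, gives $|\mathbb E_eD_1|\le\sum_t\alpha_{1,t}$. Apply Lemma 4 and (8).

**Part (b).** Put $m=\lceil(H+\ell)/2\rceil$ and $r=H+1-m$. Let $\bar D$ be the average of $D_r,\dots,D_{r+\ell-1}$.

Since $r+\ell-1\le m$, applying (10) under $Q_1$ gives $|\mathbb E_e\bar D-\mathbb E_eD_1|\le\alpha(m)$. For $u<t$ in this window, apply (10) under $Q_r$ with $I=\{u\}$ and $t'=H+1$. This gives $|\mathbb E_{Q_r}[D_uD_t]|\le\alpha(m)$, and hence $\mathbb E_{Q_r}\bar D^2\le1/\ell+\alpha(m)$. By (7),
$$
|\mathbb E_eD_1|\le\alpha(m)+\sqrt{M(1/\ell+\alpha(m))}.
$$
Since $|D_1|\le1$, the first term may be replaced with $\sqrt{\alpha(m)}$. The claim follows from (8), (9) and Jensen's inequality when $\delta_n\le1$, and from boundedness of $\hat v-v$ otherwise.

**Part (c).** Given a trajectory, draw independent signs $X_t$ with means $D_t$ for $t\le H$, and set $X_t=0$ for $t>H$. Inequality (7) and its reverse extend to $X_r,X_{r+1},\dots$. Let $L=\lceil H/m\rceil$, $\alpha=\alpha(2m)$ and $\lambda=\pm\sqrt m$. For $i=1,\dots,L+1$, define
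$$
T_i=\sum_{j=1}^m\omega_jX_{(i-1)m+j},\qquad\Phi_i=\log\mathbb E_ee^{\lambda T_i}.
$$
Then $\Phi_{L+1}=0$.

Fix $i\le L$, put $r=(i-1)m+1$, and work under $Q_r$. For $t$ in block $i$, let $\mathcal F_t=\sigma(X_r,\dots,X_{t-1})$ and $Y_t=\mathbb E_{Q_r}[X_t\mid\mathcal F_t]$.

Any $\mathcal F_t$-measurable $g$ with $|g|\le1$ is a multilinear polynomial in at most $m$ signs. By Parseval's identity, its coefficients have absolute sum at most $2^{m/2}$. Integrating out the signs and applying (10) to each monomial gives
$$
\big|\mathbb E_{Q_r}[g\,(T_{i+1}-X_t)]\big|\le2^{m/2}\alpha.
$$
Thus $Y_t$ is within $2^{m/2}\alpha$ of $\mathbb E_{Q_r}[T_{i+1}\mid\mathcal F_t]$ in $L_1(Q_r)$.

On $[-1,1]$, the function $x\mapsto e^{\lambda x}$ is convex, is at least $e^{-\sqrt m}$, and has Lipschitz constant $\sqrt m\,e^{\sqrt m}$. Jensen's inequality and the bound $e^{2\sqrt m}2^{m/2}\le e^{3m}$ yield
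$$
\log\mathbb E_{Q_r}e^{\lambda Y_t}\le\log\mathbb E_{Q_r}e^{\lambda T_{i+1}}+\sqrt m\,e^{3m}\alpha.
$$
Apply Lemma 1 to block $i$ under $Q_r$, and use coverage once in each direction. This gives
$$
\Phi_i\le\Phi_{i+1}+2\log M+2+\sqrt m\,e^{3m}\alpha.
$$
Now sum over $i$, and use $\lambda\mathbb E_eT_1\le\Phi_1$ for both signs of $\lambda$:
$$
|\mathbb E_eT_1|\le L\Big(\frac{2\log M+2}{\sqrt m}+e^{3m}\alpha\Big).
$$
Finally, $|\mathbb E_eT_1-\mathbb E_eD_1|\le\alpha$ by (10), and $L\le2H/m$. The claim follows from (8) and (9). ∎

### C.4 Proof of the Upper Bounds in Theorem 1

Use grids for $\mathcal Q$ and $\mathcal H$. All sample sizes chosen below satisfy $\log n\le K(H+\log(1/\epsilon))$, so $d\le K(H+\log(1/\epsilon))^2$.

By Theorem 2(a), a sample of order $d\rho^H/\epsilon^2$ suffices in every class. This proves (a), and also (b) and (c) whenever the minimum in the exponent is $H$. In the remaining cases, taking the constant in the exponent large enough ensures that the integers $\ell$ and $m$ below are at most $H$.

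For (b), take $\ell=\lceil K/\epsilon^2\rceil$ in Theorem 2(b). A sample of order $H^2d\rho^{(H+\ell)/2}/\epsilon^4$ suffices. The extra factor $\epsilon^{-2}$ is at most $\rho^{1/\epsilon^2}$ and is absorbed in the exponent.

For (c), take $m=\lceil(KH/\epsilon)^{2/3}\rceil$ in Theorem 2(c). A sample of order $H^4d(e^3\rho)^{2m}/\epsilon^2$ suffices, and $H^4(e^3\rho)^{2m}\le\rho^{K(H/\epsilon)^{2/3}}$ after enlarging $K$. ∎
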